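# Tight Rates for Decentralized SGD with Unified Momentum on Non-Convex Models and Heterogeneous Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The D-SUM algorithm of Du and Ni combines local steps, gossip averaging, and a momentum rule that includes the heavy ball and Nesterov's method. Its published error bound does not tend to zero. The best guarantees for comparable methods without gradient tracking contain a drift term of order $(\rho T)^{-2/3}$, where $T$ is the number of communication rounds and $\rho$ is the mixing parameter. We show that unmodified D-SUM, with momentum tuned close to one, reduces this term to $(\rho T)^{-4/5}$. The result allows random networks and any number of local steps, and does not assume bounded gradients. With $n$ workers and one local step, the transient time falls from $n^3/\rho^4$ to $n^{5/3}/\rho^{8/3}$. We also prove linear speedup without any uniform bound on heterogeneity. Both rates are matched, up to universal constants, by lower bounds that hold for every choice of the algorithm's three parameters. Neither rate can be attained with a fixed momentum coefficient.

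## 1 Introduction

In decentralized learning, $n$ workers minimize the average of their losses by taking local steps and averaging with their neighbors. Different data and independent noise pull the workers apart. Their gradients are then evaluated away from the average model, which biases its update.

Du and Ni [2023] study this problem through D-SUM, a decentralized form of the unified momentum method of Yan et al. [2018]. Their main theorem assumes bounded gradients and bounded heterogeneity, and its bound contains a term that stays constant as training continues. Other work, earlier and later, falls into two groups.

- *Methods that only take local steps and gossip.* Decentralized SGD (DSGD) has a drift term of order $(\rho T)^{-2/3}$ [Koloskova et al., 2020]. Analyses with momentum give no better order [Yu et al., 2019; Lin et al., 2021; Ying et al., 2021]. Takezawa et al. [2026] refine the noise coefficient using the whole spectrum of the network, but keep the exponent $2/3$. Li and Wai [2024] obtain transient time $n^{5/3}/\rho^{8/3}$ for DSGD when the local Hessians are Lipschitz and nearly identical.
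- *Methods with an additional mechanism.* Gradient tracking and exact diffusion correct the heterogeneity bias [Alghunaim and Yuan, 2022]. Momentum tracking with Chebyshev acceleration reaches transient time $n^{5/3}/\rho$ on fixed networks [Huang et al., 2024; Huang and Pu, 2025]. Inner gossip loops with large batches are optimal up to logarithms [Lu and De Sa, 2021; Yuan et al., 2022; Huang and Yuan, 2022]. With a server, global momentum removes the need for bounded heterogeneity [Cheng et al., 2024].

We ask what momentum alone can achieve in the first group. Using $1-\beta$ as a small factor that damps errors is an idea found in Huang et al. [2024] and, for compressed communication, in Fatkhullin et al. [2023]. In D-SUM it also damps heterogeneity, because the momentum buffer is gossiped. A gradient enters the model gradually, and it has spread through the network before most of its effect is felt.

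Our **main contributions** are the following.

- We prove a convergence bound for all momentum parameters of D-SUM. After tuning, its drift term is $(\rho T)^{-4/5}$ under first-order smoothness alone (Theorem 1).
- We prove linear speedup without gradient tracking when heterogeneity is measured only at the initial point (Theorem 2).
- We prove matching lower bounds for every constant step size and every choice of momentum parameters, including unstable choices. They separate tuned momentum from DSGD and from fixed momentum (Theorem 3).

## 2 The Unified Momentum Method

We first describe the problem and the algorithm, then state the results. The proofs are in the appendices.

### 2.1 Notation and Preliminary

The objective is
$$
f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\mathbb E_{\xi_i}F_i(x,\xi_i),\qquad x\in\mathbb R^d .
$$
There are $T$ epochs of $K$ local steps. We number all $N=KT$ steps by $k=0,\dots,N-1$. The matrices $X_k,V_k,G_k\in\mathbb R^{d\times n}$ have the workers' models, buffers and stochastic gradients as columns. Column averages are written $\bar x_k$ and $\bar g_k$. Put $J=\mathbf 1\mathbf 1^\top/n$ and $\Pi=I-J$. As in Du and Ni, the error is
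$$
\mathcal E=\frac1N\sum_{k=0}^{N-1}\mathbb E\|\nabla f(\bar x_k)\|^2 .
$$
The letters $c,C$ denote positive universal constants. We set $0^0=1$, and read a fraction with zero denominator inside a minimum as $+\infty$.

### 2.2 D-SUM Algorithm

Fix $\eta>0$, $\alpha\ge0$ and $\beta\in[0,1)$. Let $P_k$ be the mixing matrix $W^{(t)}$ if step $k$ ends epoch $t$, and let $P_k=I$ otherwise. Starting from $X_0=V_0=x_0\mathbf 1^\top$, D-SUM performs
$$
\begin{aligned}
X_{k+1}&=\big(X_k-\eta G_k+\beta(X_k-\alpha\eta G_k-V_k)\big)P_k,\\
V_{k+1}&=(X_k-\alpha\eta G_k)P_k .
\end{aligned}\tag{1}
$$
This is Algorithm 1 of Du and Ni. It gives the heavy ball for $\alpha=0$, Nesterov's method for $\alpha=1$, and DSGD with local steps for $\beta=0$. Throughout, $\theta=1-\beta$ and $\gamma=\eta/\theta$.

### 2.3 Theoretical Analysis

**Assumption 1 (Smoothness).** Each $\nabla f_i$ is $L$-Lipschitz, and $f(x_0)-\inf f\le\Delta$, where $L,\Delta>0$.

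**Assumption 2 (Noise).** Samples are independent across workers and steps. Each stochastic gradient is unbiased and has variance at most $\sigma^2$.

**Assumption 3 (Mixing).** The matrices $W^{(t)}$ are doubly stochastic, and are independent of each other and of the samples. For some $\rho\in(0,1]$ and every fixed $Z$,
$$
\mathbb E\|ZW^{(t)}\Pi\|_F^2\le(1-\rho)\|Z\Pi\|_F^2 .
$$

Define $\operatorname{het}(x)=\big(\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\big)^{1/2}$. Each result uses one of the next two conditions.

**Assumption 4 (Uniform heterogeneity).** $\operatorname{het}(x)\le\zeta$ for all $x$.

**Assumption 4′ (Initial heterogeneity).** $\operatorname{het}(x_0)\le\zeta$.

Every problem satisfies Assumption 4′ for some $\zeta$. We abbreviate
$$
\tau=\frac K\rho,\qquad R=\frac{L\Delta}{\rho T},\qquad H^2=\zeta^2+\frac{\sigma^2}{\tau},\qquad \mathcal E_{\rm stat}=\sqrt{\frac{L\Delta\sigma^2}{nN}} .
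$$
Here $\tau$ is the mixing time in steps, and $\mathcal E_{\rm stat}$ is the leading term for centralized minibatch SGD.

#### 2.3.1 Convergence Analysis of D-SUM

**Theorem 1.** *Let Assumptions 1–4 hold, and put $\Lambda=16\eta L\tau(\alpha+\min\{\tau,1/\theta\})$. If $\sqrt{8\eta L}\le\min\{\theta,1/\alpha\}$ and $\Lambda\le1/2$, then for all $K,T\ge1$,*
$$
\mathcal E\le\frac{6\Delta}{\gamma N}+\frac{6\gamma L\sigma^2}{n}+50\Lambda^2H^2 .\tag{2}
$$
*In particular, for any $\alpha\in[0,\tau]$, the choice*
$$
\theta=\min\Big\{\frac1{3\tau},\ \sqrt{\frac{nL\Delta}{\sigma^2N}},\ \frac1\tau\Big(\frac R{H^2}\Big)^{1/5}\Big\},\qquad \eta=\frac{\theta^2}{8L}\tag{3}
$$
*gives*
$$
\mathcal E\le C\big(\mathcal E_{\rm stat}+R^{4/5}H^{2/5}+R\big).\tag{4}
$$

**Remark 1.** Theorem 1 of Du and Ni requires $(4-\rho)/2<\beta_0^{-2}$ for a number $\beta_0\ge1$, which no $\rho\le1$ satisfies. Its bound also contains the constant term $L\sigma^2/n$. Bound (2) holds for every $\alpha,\beta,\rho,K$ once $\eta$ is small enough.

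**Remark 2.** The DSGD rate of Koloskova et al. [2020] is (4) with $(RH)^{2/3}$ as the middle term. Since $R^{4/5}H^{2/5}\le(RH)^{2/3}+R$, our rate is never worse, and its drift term decays strictly faster.

The same is true of the refinement by Takezawa et al. [2026]. Take $K=1$, $\alpha\le1$, and a fixed symmetric $W$ with eigenvalues $1,\lambda_2,\dots,\lambda_n$. Appendix B shows that $H^2$ in (3) and (4) can then be replaced by
$$
H_W^2=(1-\rho)\zeta^2+\frac{\sigma^2\rho^4}{n}\sum_{i\ge2}\frac{\lambda_i^2}{(1-\lambda_i^2)^3}.
$$
Their drift term is $(R\tilde H)^{2/3}$, where $\tilde H^2=(1-\rho)\zeta^2+\frac{\sigma^2\rho^2}{n}\sum_{i\ge2}\frac{\lambda_i^2}{1-\lambda_i^2}\ge H_W^2$.

#### 2.3.2 Convergence without Uniformly Bounded Heterogeneity

Du and Ni add gradient tracking to cope with heterogeneous data. Linear speedup does not require it.

**Theorem 2.** *Let Assumptions 1–3 and 4′ hold, with $\rho T\ge1$ and $\alpha\in[0,\tau]$. Use (3) with $1/(3\tau)$ replaced by $(\rho T)^{-1/3}/(3\tau)$. Then*
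$$
\mathcal E\le C\Big(\mathcal E_{\rm stat}+R^{4/5}H^{2/5}+\frac{L\Delta}{(\rho T)^{2/3}}\Big).\tag{5}
$$

#### 2.3.3 Lower Bounds

**Theorem 3.** *Let $n$ be even, $\tau\ge2$ and $\rho T\ge16$. Use the fixed matrix $W=\lambda I+(1-\lambda)J$ with $\lambda=\sqrt{1-\rho}$, which satisfies Assumption 3. Fix any $\eta>0$, $\alpha\ge0$ and $\beta\in[0,1)$, and put $\omega=\min\{1,\theta\tau\}$.*

*(a) If $R\le H^2$, then over problems satisfying Assumptions 1, 2 and 4,*
$$
\sup\mathcal E\ge c\min\big\{L\Delta,\ \mathcal E_{\rm stat}+R^{4/5}H^{2/5}+(\omega RH)^{2/3}\big\}.
$$

*(b) Over problems satisfying Assumptions 1, 2 and 4′,*
$$
\sup\mathcal E\ge c\min\Big\{L\Delta,\ \mathcal E_{\rm stat}+R^{4/5}H^{2/5}+\frac{L\Delta}{(\rho T)^{2/3}}+L\Delta\sqrt{\frac{\omega}{\rho T}}\Big\}.
$$

*(c) If $\rho\le1/2$ and $R\le\zeta^2$, then over noiseless problems satisfying Assumptions 1 and 4,*
$$
\sup\ \min_{k<N}\|\nabla f(\bar x_k)\|^2\ge c\min\big\{L\Delta,\ R^{4/5}\zeta^{2/5}+(\omega R\zeta)^{2/3}\big\}.
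$$

**Remark 3.** The cap $L\Delta$ reflects the trivial bound $\|\nabla f(x_0)\|^2\le2L\Delta$. Below this cap, part (b) shows that (5) is tight. Part (a) shows that (4) is tight once $T\ge L\Delta/(\rho H^2)$, since the middle term of (4) then dominates $R$. We do not claim tightness of (4) when $H^2<R$. By part (c), selecting the best averaged iterate does not improve the exponent $4/5$.

**Remark 4.** If $\beta$ is held fixed, then $\omega\ge1-\beta$ is bounded away from zero. Part (a) then forces a $T^{-2/3}$ term, whatever $\eta$ and $\alpha$ are. Part (b) forces an error of at least $cL\Delta\sqrt{(1-\beta)/N}$ for every even $n$, which rules out linear speedup under Assumption 4′. Letting $\beta\to1$ is therefore necessary for both upper bounds.

## 3 Evaluation

Our evaluation is analytical. The table lists the transient time, that is, the number of steps after which $\mathcal E_{\rm stat}$ dominates the rate. We take $K=1$ and treat $L,\Delta,\sigma,\zeta$ as positive constants.

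| Method | Additional mechanism | Network | Transient time |
|---|---|---|---|
| DSGD [Koloskova et al., 2020] | none | random | $O(n^3/\rho^4)$ |
| Fixed momentum [Yu et al., 2019] | none | fixed | $O(n^3/\rho^4)$ |
| D-SUM [Du and Ni, 2023] | none | random | no guarantee |
| **D-SUM, Theorems 1 and 3** | none | random | $\Theta(n^{5/3}/\rho^{8/3})$ |
| **D-SUM under Assumption 4′, Theorems 2 and 3** | none | random | $\Theta(n^3/\rho^4)$ |
| Exact diffusion [Alghunaim and Yuan, 2022] | bias correction | fixed | $O(n^3/\rho^2)$ |
| DSMT [Huang et al., 2024] | tracking, Chebyshev | fixed | $O(n^{5/3}/\rho)$ |
| MG-DSGD [Yuan et al., 2022] | inner gossip loops | fixed | $\tilde O(n/\rho)$ |
| MC-DSGT [Huang and Yuan, 2022] | tracking, inner loops | time-varying | $\tilde O(n/\rho^2)$ |

For general $K$, our two entries hold with $1/\rho$ replaced by $K/\rho$. Tuned D-SUM improves on the earlier bounds in the first group, and also on the bound for exact diffusion when $\rho\gg n^{-2}$. The methods in the last three rows remain faster. Theorem 3 shows that no constant tuning of D-SUM closes that gap.

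## 4 Conclusion

Gossiped momentum improves the drift exponent of decentralized SGD from $2/3$ to exactly $4/5$, and gives linear speedup without uniformly bounded heterogeneity. The heavy ball already attains both rates, so tuning $\alpha$ gains at most a constant factor in the worst case. Our lower bounds concern D-SUM with constant parameters on a worst-case network. They do not address parameter schedules or the nearly homogeneous regime $H^2<R$ of Theorem 1.

## References

- S. Alghunaim and K. Yuan. A unified and refined convergence analysis for non-convex decentralized learning. *IEEE Trans. Signal Process.*, 2022.
- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.
- Y. Carmon, J. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
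- Z. Cheng, X. Huang, P. Wu and K. Yuan. Momentum benefits non-IID federated learning simply and provably. *ICLR*, 2024.
- H. Du and C. Ni. A unified momentum-based paradigm of decentralized SGD for non-convex models and heterogeneous data. arXiv:2303.00179, 2023.
- I. Fatkhullin, A. Tyurin and P. Richtárik. Momentum provably improves error feedback! *NeurIPS*, 2023.
- M. Glasgow, H. Yuan and T. Ma. Sharp bounds for federated averaging (local SGD) and continuous perspective. *AISTATS*, 2022.
- K. Huang and S. Pu. Distributed stochastic momentum tracking with local updates. arXiv:2510.24155, 2025.
- K. Huang, S. Pu and A. Nedić. An accelerated distributed stochastic gradient method with momentum. arXiv:2402.09714, 2024.
- X. Huang and K. Yuan. Optimal complexity in non-convex decentralized learning over time-varying networks. arXiv:2211.00533, 2022.
- A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi and S. Stich. A unified theory of decentralized SGD with changing topology and local updates. *ICML*, 2020.
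- Q. Li and H.-T. Wai. Tighter analysis for decentralized stochastic gradient method: impact of data homogeneity. arXiv:2409.04092, 2024.
- X. Lian, C. Zhang, H. Zhang, C.-J. Hsieh, W. Zhang and J. Liu. Can decentralized algorithms outperform centralized algorithms? *NeurIPS*, 2017.
- T. Lin, S. P. Karimireddy, S. Stich and M. Jaggi. Quasi-global momentum. *ICML*, 2021.
- Y. Lu and C. De Sa. Optimal complexity in decentralized training. *ICML*, 2021.
- Y. Takezawa, A. Koloskova and S. Stich. Improved convergence analysis of topology dependence in decentralized SGD. *ICML*, 2026. arXiv:2606.09154.
- Y. Yan, T. Yang, Z. Li, Q. Lin and Y. Yang. A unified analysis of stochastic momentum methods for deep learning. *IJCAI*, 2018.
- B. Ying, K. Yuan, Y. Chen, H. Hu, P. Pan and W. Yin. Exponential graph is provably efficient for decentralized deep training. *NeurIPS*, 2021.
- H. Yu, R. Jin and S. Yang. On the linear speedup analysis of communication efficient momentum SGD for distributed non-convex optimization. *ICML*, 2019.
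- K. Yuan, X. Huang, Y. Chen, X. Zhang, Y. Zhang and P. Pan. Revisiting optimal convergence rate for smooth and non-convex stochastic decentralized optimization. *NeurIPS*, 2022.

## Appendix A. Prerequisite

For a random sequence $(a_k)$, define $\|a\|_N=(\frac1N\sum_{k<N}\mathbb E\|a_k\|^2)^{1/2}$, using the Frobenius norm for matrices. All second moments below are finite by induction, because gradients grow at most linearly. We use two facts.

- **Fact 1.** If $(\mathbb E\|a_k\|^2)^{1/2}\le\sum_{s<k}p_{k-s}(\mathbb E\|b_s\|^2)^{1/2}$ with all $p_j\ge0$, then $\|a\|_N\le\|b\|_N\sum_{j=1}^{N}p_j$. This is Young's convolution inequality.
- **Fact 2.** The numbers $r_j=(1-\rho)^{\lfloor j/K\rfloor/2}$ satisfy $r_j\le e^{1/2}e^{-j/(2\tau)}$.

Define $\Phi_{s,k}=P_s\cdots P_{k-1}$ and
$$
\kappa_j=\gamma(1-\beta^j)+\alpha\eta\beta^j\quad(j\ge0),\qquad S_p=\sum_{j=1}^p\kappa_j,\qquad S_0=0 .
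$$

**Lemma 1.** *The iterates of (1) satisfy*
$$
X_k=X_0-\sum_{s<k}\kappa_{k-s}G_s\Phi_{s,k},\qquad \bar x_k=x_0-\sum_{s<k}\kappa_{k-s}\bar g_s .\tag{6}
$$

*Proof.* Recursion (1) reads
$$
X_{k+1}=((1+\beta)X_k-\beta V_k-\kappa_1G_k)P_k,\qquad V_{k+1}=(X_k-\kappa_0G_k)P_k .
$$
We also have $X_0P_k=X_0$ and $\kappa_{j+1}=(1+\beta)\kappa_j-\beta\kappa_{j-1}$ for $j\ge1$. The first identity follows by induction, jointly with $V_k=X_0-\sum_{s<k}\kappa_{k-s-1}G_s\Phi_{s,k}$. Averaging the columns gives the second. ∎

**Lemma 2.** *For $j\ge1$ and $1\le p\le q$:*

*(a) $\eta\le\kappa_j\le\eta(\alpha+\min\{j,1/\theta\})$ and $\kappa_j\le\max\{\gamma,\alpha\eta\}$;*

*(b) $S_p\ge(p/q)^2S_q$ and $\kappa_q\le2qS_p/p^2$;*

*(c) $S_p/p\ge\frac14\min\{1,\theta p\}\,S_q/q$.*

*Proof.* Part (a) follows from the definition and the identity $\kappa_j=\eta(1+\beta+\dots+\beta^{j-1}+\alpha\beta^j)$.

This identity also shows that $\kappa_j/j$ is nonincreasing. Hence its weighted average $2S_p/(p(p+1))$ is nonincreasing in $p$ and is at least $\kappa_q/q$. This gives (b).

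For (c), treat the two summands of $\kappa_j$ separately. The summand $\alpha\eta\beta^j$ is nonincreasing, so its mean over $j\le p$ is at least its mean over $j\le q$. The summand $\gamma(1-\beta^j)$ is always at most $\gamma$, and for $j\le p$ it is at least $\gamma(j/p)(1-\beta^p)$. Its mean over $j\le p$ is therefore at least $\frac\gamma2(1-e^{-\theta p})\ge\frac\gamma4\min\{1,\theta p\}$. ∎

## Appendix B. Proof of the Upper Bounds

**Proof sketch.** We unroll the consensus error, as in Lian et al. [2017], and use the standard auxiliary sequence for momentum [Yan et al., 2018; Yu et al., 2019]. The gain comes from keeping the dependence of $\kappa_j$ on the age $j$ of a gradient. The average model moves with effective step size $\gamma$. Disagreement involves mainly ages $j=O(\tau)$, whose weights are only $O(\gamma\theta\tau)$ when $\alpha\le\tau$.

Write $G_k=D_k+E_k$, where $D_k$ has columns $\nabla f_i(x_{i,k})$. Let $h_k$ be the column average of $D_k$, and put
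$$
\Xi=\frac{\|X\Pi\|_N}{\sqrt n},\qquad \bar\zeta=\|\operatorname{het}(\bar x)\|_N,\qquad Q=\frac{\Delta}{\gamma N}+\frac{\gamma L\sigma^2}{n}.
$$
The vectors $\bar g_k-h_k$ are martingale differences with second moment at most $\sigma^2/n$. Smoothness gives $\|h-\nabla f(\bar x)\|_N\le L\Xi$. The next two lemmas use only Assumptions 1–3.

**Lemma 3 (Consensus distance).** *If $\Lambda\le1/2$, then $L^2\Xi^2\le5\Lambda^2(\bar\zeta^2+\sigma^2/\tau)$.*

*Proof.* The matrix $\Pi$ commutes with every doubly stochastic matrix, so (6) gives
$$
X_k\Pi=-\sum_{s<k}\kappa_{k-s}D_s\Pi\Phi_{s,k}-\sum_{s<k}\kappa_{k-s}E_s\Pi\Phi_{s,k}.
$$
The product $\Phi_{s,k}$ is independent of $(D_s,E_s)$ and contains at least $\lfloor(k-s)/K\rfloor$ mixing matrices. Therefore
$$
\mathbb E\|D_s\Pi\Phi_{s,k}\|_F^2\le r_{k-s}^2\mathbb E\|D_s\Pi\|_F^2,\qquad \mathbb E\|E_s\Pi\Phi_{s,k}\|_F^2\le r_{k-s}^2n\sigma^2 .
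$$
Comparing $D_s$ with the local gradients at $\bar x_s$ gives
$$
\|D_s\Pi\|_F\le L\|X_s\Pi\|_F+\sqrt n\operatorname{het}(\bar x_s).
$$
Conditionally on all mixing matrices, the $E_s$ are martingale differences. The terms of the second sum are thus orthogonal in mean square. Applying Minkowski's inequality and Fact 1 to the first sum, we obtain
$$
\Xi\le A(L\Xi+\bar\zeta)+B\sigma,\qquad A=\sum_{j\ge1}\kappa_jr_j,\quad B^2=\sum_{j\ge1}\kappa_j^2r_j^2 .\tag{7}
$$

By Lemma 2(a), $L\kappa_j\le\frac{\Lambda}{16\tau}(1+j/\tau)$. Since $e^{1/2}(1+x)e^{-x/4}\le4$ for $x\ge0$, Fact 2 gives
$$
L\kappa_jr_j\le\frac{\Lambda}{4\tau}e^{-j/(4\tau)} .
$$
Hence $LA\le\Lambda\le1/2$ and $L^2B^2\le\Lambda^2/(8\tau)$. Now (7) yields $L\Xi\le2\Lambda(\bar\zeta+\sigma/\sqrt{8\tau})$, and Cauchy–Schwarz finishes the proof. ∎

**Lemma 4 (Descent).** *If $\sqrt{8\eta L}\le\min\{\theta,1/\alpha\}$, then*
$$
\|h\|_N^2\le3Q+4L^2\Xi^2,\qquad \mathcal E\le6Q+10L^2\Xi^2 .
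$$

*Proof.* Let $\nu=\max\{1,\alpha\theta\}$. The hypothesis says $\gamma L\le\theta/(8\nu^2)$. Put $z_k=x_0-\gamma\sum_{s<k}\bar g_s$. By (6),
$$
\bar x_k-z_k=\gamma(1-\alpha\theta)\sum_{s<k}\beta^{k-s}\bar g_s .
$$
Use $|1-\alpha\theta|\le\nu$, Fact 1 for the terms $h_s$, and orthogonality for the terms $\bar g_s-h_s$. This gives
$$
L\|\bar x-z\|_N\le\gamma L\nu\Big(\frac{\|h\|_N}{\theta}+\frac{\sigma}{\sqrt{n\theta}}\Big)\le\frac{\|h\|_N}{8}+\sqrt{\frac{\gamma L\sigma^2}{8n}} .
$$
Since $\|\nabla f(z)-h\|_N\le L\|\bar x-z\|_N+L\Xi$, it follows that
$$
\|\nabla f(z)-h\|_N^2\le\frac3{64}\|h\|_N^2+\frac{3\gamma L\sigma^2}{8n}+3L^2\Xi^2 .\tag{8}
$$

Smoothness and the inequality $-2\langle a,b\rangle\le\|a-b\|^2-\|b\|^2$ give
$$
\mathbb Ef(z_{k+1})\le\mathbb Ef(z_k)-\frac\gamma2(1-\gamma L)\mathbb E\|h_k\|^2+\frac\gamma2\mathbb E\|\nabla f(z_k)-h_k\|^2+\frac{\gamma^2L\sigma^2}{2n}.
$$
Sum over $k<N$, and use $\gamma L\le1/8$ and (8):
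$$
\frac{53}{64}\|h\|_N^2\le\frac{2\Delta}{\gamma N}+\frac{11\gamma L\sigma^2}{8n}+3L^2\Xi^2 .
$$
This proves the first claim. The second follows from $\mathcal E\le2\|h\|_N^2+2L^2\Xi^2$. ∎

**Proof of Theorem 1.** Assumption 4 gives $\bar\zeta\le\zeta$, so Lemmas 3 and 4 imply (2).

Under (3), we have $\sqrt{8\eta L}=\theta\le1/\alpha$, $\gamma L=\theta/8$ and $\Lambda\le4(\theta\tau)^2\le4/9$. Thus (2) applies and gives
$$
\mathcal E\le C\Big(\frac{R}{\theta\tau}+\frac{\theta\sigma^2}{n}+(\theta\tau)^4H^2\Big).\tag{9}
$$
By the choice of $\theta$, the first term in parentheses is at most $3R+\mathcal E_{\rm stat}+R^{4/5}H^{2/5}$. The second is at most $\mathcal E_{\rm stat}$, and the third is at most $R^{4/5}H^{2/5}$. ∎

**Proof of the refinement in Remark 2.** Here $\kappa_j\le2\eta j$, so
$$
A\le2\eta\sum_{j\ge1}j(1-\rho)^{j/2}\le\frac{8\eta\sqrt{1-\rho}}{\rho^2}.
$$
Following Takezawa et al. [2026], we use independence across workers to get
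$$
\mathbb E\|E_s\Pi W^j\|_F^2\le\sigma^2\|\Pi W^j\|_F^2=\sigma^2\sum_{i\ge2}\lambda_i^{2j}.
$$
Since $\sum_{j\ge1}j^2x^j\le2x/(1-x)^3$ on $[0,1)$, inequality (7) holds with $B^2=\frac{8\eta^2}{n}\sum_{i\ge2}\lambda_i^2/(1-\lambda_i^2)^3$. Hence $L^2\Xi^2\le C(\theta\tau)^4H_W^2$, and (9) holds with $H_W$ in place of $H$. ∎

**Proof of Theorem 2.** The hypotheses of Lemmas 3 and 4 hold as before. In addition, $\alpha\theta\le1$ gives $\kappa_j\le\gamma$, and
$$
\Lambda\gamma LN\le\tfrac12(\theta\tau)^3\rho T\le\tfrac1{54}.
$$
The function $\operatorname{het}$ is $L$-Lipschitz, because $\Pi$ is a contraction. By (6), Fact 1 and orthogonality,
$$
\bar\zeta\le\zeta+L\|\bar x-x_0\|_N\le\zeta+\gamma LN\|h\|_N+\gamma L\sigma\sqrt{N/n}.
$$
Insert this into Lemma 3, then apply Lemma 4:
$$
\begin{aligned}
L^2\Xi^2&\le15\Lambda^2H^2+\frac{15}{54^2}\|h\|_N^2+\frac{15\Lambda}{54}\cdot\frac{\gamma L\sigma^2}{n}\\
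&\le15\Lambda^2H^2+Q+\tfrac12L^2\Xi^2 .
\end{aligned}
$$
Thus $L^2\Xi^2\le30\Lambda^2H^2+2Q$, and $\mathcal E\le26Q+300\Lambda^2H^2$. This gives (9) again. The new choice of $\theta$ replaces $3R$ by $3L\Delta(\rho T)^{-2/3}$ in the estimate of its first term. ∎

## Appendix C. Proof of the Lower Bounds

**Proof sketch.** If the sums $S_p$ grow slowly, the method is slow on a quadratic. If they grow quickly, Lemma 2 forces them to be appreciable within one mixing time. The workers then separate, and we turn this separation into a bias. Bias caused by dispersed iterates also underlies lower bounds for local SGD [Glasgow et al., 2022]. Our argument uses the positivity of the $\kappa_j$ and needs no stability condition.

We work in the setting of Theorem 3. Let $\mathcal E^*$ and $\mathcal E^*_0$ be the suprema in parts (a) and (b), so that $\mathcal E^*_0\ge\mathcal E^*$. Fix signs $\epsilon_i\in\{\pm1\}$ with sum zero.

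For our matrix $W$,
$$
\Phi_{s,k}=\lambda_{s,k}I+(1-\lambda_{s,k})J,
$$
where $\lambda_{s,k}$ is $\lambda$ raised to the number of multiples of $K$ in $(s,k]$. Every column of $\Phi_{s,k}$ is a probability vector of norm at least $\max\{n^{-1/2},\lambda_{s,k}\}$.

Put $m=\lfloor\tau/2\rfloor$ if $\rho\le1/2$, and $m=\lfloor K/2\rfloor$ otherwise. In the second case $K\ge2$, because $\tau\ge2$. In both cases $\tau/6\le m\le\tau/2$. Call an index $k$ *good* if $m\le k<N/2$ and $\lambda_{k-m,k}\ge1/2$. There are at least $N/8$ good indices:

- If $\rho\le1/2$, a window of at most $m$ steps contains at most $\lceil1/(2\rho)\rceil\le1/\rho$ gossip steps. Also $\lambda^{1/\rho}\ge1/2$ by Bernoulli's inequality. So every $k\in[m,N/2)$ is good.
- If $\rho>1/2$, every $k<N/2$ with $k\bmod K\ge m$ is good. There are at least $\lfloor T/2\rfloor K/2$ of these.

Finally, Lemma 2(b) gives
$$
S_{N-1-k}\ge S_N/9\qquad\text{for }k<N/2.\tag{10}
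$$

**Lemma 5 (Slow progress).** *Let $0<\mu\le L$. There is a noiseless problem with identical $f_i$, satisfying Assumption 1, such that $\|\nabla f(\bar x_k)\|^2\ge\mu\Delta/2$ whenever $\mu S_k\le1/2$.*

*Proof.* Take $f_i(x)=\mu x^2/2$ and $x_0=\sqrt{2\Delta/\mu}$. By (6), $x_k=x_0-\mu\sum_{s<k}\kappa_{k-s}x_s$. Induction gives $x_k\in[x_0/2,x_0]$ as long as $\mu S_k\le1/2$. ∎

We next construct a function on which separation causes bias. Let $\psi(0)=0$ and $\psi'(u)=\max\{-1,\min\{u,1\}\}$. For $x=(u,w)$, define
$$
\phi(x)=\psi(u)+\frac{w^2}{2}-\frac w4\big(1-e^{-\|x\|^2/2}\big).
$$
The Hessian of $we^{-\|x\|^2/2}$ has norm at most $(3\|x\|+\|x\|^3)e^{-\|x\|^2/2}<4$. Hence $\nabla\phi$ is 2-Lipschitz. Differentiation gives
$$
\tfrac34\min\{1,|u|\}\le|\partial_u\phi|\le\tfrac54,\qquad \partial_w\phi=w-\tfrac14a(x),
$$
where $a(x)=1-e^{-\|x\|^2/2}+w^2e^{-\|x\|^2/2}$ satisfies
$$
1-e^{-u^2/2}\le a(x)\le\min\{1,|u|\}+2|w| .
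$$
It follows that $|w|\le2|\partial_w\phi|+\frac23|\partial_u\phi|\le3\|\nabla\phi\|$. The origin is therefore the only stationary point. Since $\phi$ is coercive, the origin is its global minimizer.

For $b>0$, set
$$
\ell=2b/L,\qquad f(x)=b\ell\,\phi(x/\ell),\qquad x_0=0.\tag{11}
$$
This function satisfies Assumption 1, together with $|\partial_uf|\le5b/4$ and $L|w|/2\le3\|\nabla f\|$.

**Lemma 6 (Separation causes bias).** *Let $f$ be as in (11), and suppose that each $F_i(\cdot,\xi)-f$ is a linear function of $u$ alone. Suppose that $LS_N\ge1/2$, and that for at least $N/8$ indices $k<N/2$ we have $\Pr(|u_{i,k}|\ge\ell)\ge1/2$ for all $i$. Then $\mathcal E\ge cb^2$.*

*Proof.* Put $a_k=\frac1n\sum_i\mathbb E\,a(x_{i,k}/\ell)\ge0$. At the stated indices $a_k\ge1/6$, because $1-e^{-1/2}>1/3$. By (6),
$$
\mathbb E\bar w_k=\sum_{s<k}\kappa_{k-s}\Big(\frac b4a_s-\frac L2\mathbb E\bar w_s\Big).
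$$
Sum over $k<N$, rearrange, and use (10):
$$
\sum_{s<N}\Big(1+\frac L2S_{N-1-s}\Big)\mathbb E\bar w_s=\frac b4\sum_{s<N}S_{N-1-s}a_s\ge\frac{bNS_N}{1728}.
$$
Since $1\le2LS_N$, the left side is at most $\frac52LS_N\sum_s\mathbb E|\bar w_s|\le15NS_N\sqrt{\mathcal E}$. ∎

**Lemma 7 (Two sources of separation).** *If $LS_N\ge1/2$, then*
$$
\mathcal E^*\ge cH^2\min\{1,LS_m\}^2,\tag{12}
$$
$$
\mathcal E^*\ge\frac{c\sigma^2}{np}\min\{1,LS_p\}^2\qquad(1\le p\le N/4).\tag{13}
$$

*Proof.* *Heterogeneity.* Suppose $\zeta>0$. Use (11) with $b=\frac\zeta8\min\{1,LS_m\}$, and let $f_i=f-\epsilon_i\zeta u$ with no noise. Then $\operatorname{het}\equiv\zeta$. Since $f$ is even in $u$, induction in (6) gives $x_{i,k}=(\epsilon_iu_k,w_k)$, where
$$
u_k=\sum_{s<k}\kappa_{k-s}\lambda_{s,k}\big(\zeta-\partial_uf(u_s,w_s)\big).
$$
Each bracket is at least $\zeta/2$. At every good index, $u_k\ge\zeta S_m/4\ge\ell$. Lemma 6 gives $\mathcal E^*\ge c\zeta^2\min\{1,LS_m\}^2$.

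*Noise.* Suppose $\sigma>0$, and take $F_i(x,\xi)=f(x)+\xi u$ with $\xi\sim\mathcal N(0,\sigma^2)$. Given $p\ge1$ and $\delta>0$, use (11) with
$$
b=\frac{\sigma\delta}{8\sqrt p}\min\{1,LS_p\}.
$$
Consider $k\ge p$ such that all columns of $\Phi_{s,k}$ have norm at least $\delta$ for $k-p\le s<k$. By (6), we can write $u_{i,k}=U+\Gamma+U'$, where:

- $U$ is the contribution of the steps before $k-p$;
- $\Gamma$ is the contribution of the noise in the last $p$ steps;
- $U'$ is the contribution of the exact gradients in those steps, so $|U'|\le5bS_p/4$.

The variable $\Gamma$ is Gaussian and independent of $U$. By Cauchy–Schwarz, its standard deviation is at least $\sigma\delta S_p/\sqrt p$. Bounding its density gives
$$
\Pr(|u_{i,k}|<\ell)\le\Pr\big(|U+\Gamma|<\ell+\tfrac54bS_p\big)\le\frac{(\ell+\frac54bS_p)\sqrt p}{\sigma\delta S_p}\le\frac{13}{32}.
$$

Apply Lemma 6 with $\delta=n^{-1/2}$ and all $k\in[p,N/2)$ to obtain (13). Apply it with $p=m$, $\delta=1/2$ and the good indices to obtain $\mathcal E^*\ge c(\sigma^2/\tau)\min\{1,LS_m\}^2$. Together with the heterogeneity bound, this proves (12). ∎

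**Lemma 8 (Growing heterogeneity).** $\mathcal E^*_0\ge cL\Delta\min\{1,LS_m\}$.

*Proof.* Let $\mu=L\min\{1,LS_m\}/2304$. If $\mu S_N\le1/2$, Lemma 5 proves the claim. Otherwise
$$
Y:=L^2S_NS_m\ge2304\,\mu S_N>1152 .
$$
Take $v^*=\sqrt{2\Delta/\mu}$, $x_0=0$, no noise, and
$$
f_i(u,v)=\frac\mu2(v-v^*)^2-\frac L2\epsilon_iuv .
$$
Assumption 1 holds, and $\operatorname{het}(x_0)=0$. By (6), $x_{i,k}=(\epsilon_iu_k,v_k)$, where
$$
u_k=\frac L2\sum_{s<k}\kappa_{k-s}\lambda_{s,k}v_s,\qquad v_k=\sum_{s<k}\kappa_{k-s}\Big(\frac L2u_s-\mu(v_s-v^*)\Big).
$$
Sum the second identity over $k<N$ and substitute the first. Writing
$$
Y_s=\frac{L^2}{4}\sum_{s<k<N}S_{N-1-k}\,\kappa_{k-s}\lambda_{s,k},
$$
we obtain
$$
\sum_{s<N}\big(1+\mu S_{N-1-s}-Y_s\big)(v_s-v^*)=v^*\Big(\sum_{s<N}Y_s-N\Big).\tag{14}
$$

Keeping only good $k$ and using (10) gives $\sum_sY_s\ge NY/576$. The right side of (14) is therefore at least $v^*NY/1152$.

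On the left side, Lemma 2(b), Fact 2 and $m\ge\tau/6$ give
$$
\sum_{j\ge1}\kappa_jr_j\le S_m+\frac{2S_m}{m^2}\sum_{j>m}jr_j\le CS_m .
$$
Since $\lambda_{s,k}\le r_{k-s}$, we get $0\le Y_s\le CY$. Every coefficient on the left of (14) thus has absolute value at most $CY$. Hence $\frac1N\sum_s|v_s-v^*|\ge cv^*$. As $\|\nabla f(\bar x_s)\|=\mu|v_s-v^*|$, we conclude that $\mathcal E\ge c\mu\Delta$. ∎

**Proof of Theorem 3(a) and (b).** Let $q\ge1$ be the least integer with $LS_q>1/2$. It exists because $\kappa_j\ge\eta$. Lemma 5 with $\mu=L$ gives
$$
\mathcal E^*\ge\tfrac12L\Delta\min\{1,q/N\}.
$$
If $q>N/4$, both claims follow. Assume $q\le N/4$, so that Lemma 7 applies, and put $y=\tau/q$. Then
$$
\mathcal E^*\ge\frac{L\Delta q}{2N}=\frac{R}{2y}.\tag{15}
$$
By (13) with $p=q$, we also have $\mathcal E^*\ge c\sigma^2/(nq)$. The geometric mean of these two bounds gives $\mathcal E^*\ge c\,\mathcal E_{\rm stat}$.

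Suppose first that $q\le m$. Then (12) gives $\mathcal E^*\ge cH^2$, which covers the other terms in (a) because $R\le H^2$. Lemma 8 gives $\mathcal E_0^*\ge cL\Delta$, which proves (b).

Suppose now that $q>m$. Lemma 2(b) and (c) give
$$
\tfrac12\ge LS_m\ge c\max\{y^2,\omega y\}.\tag{16}
$$
Multiply (12) by powers of (15) to eliminate $y$:
$$
(\mathcal E^*)^5\ge c(R/y)^4H^2y^4=cR^4H^2,\qquad (\mathcal E^*)^3\ge c(R/y)^2H^2\omega^2y^2=c(\omega RH)^2 .
$$
In the same way, Lemma 8 gives
$$
(\mathcal E_0^*)^3\ge cR^2L\Delta,\qquad (\mathcal E_0^*)^2\ge c\,\omega RL\Delta .
$$
These are all the terms in (a) and (b). The maximum of finitely many terms is at least their average, which completes the proof. ∎

**Proof of Theorem 3(c).** Let $\mathcal M^*$ be the supremum in (c), and keep $q$ and $y$ as above. We prove versions of (15) and (12) that hold at every iterate.

*Slow progress.* Let $\operatorname{prog}_a(x)$ be the largest index $i$ with $|x_i|>a$, or $0$ if there is none. We use the chain function of Carmon et al. [2020]. By Arjevani et al. [2023, Lemma 2], for every $M\ge1$ there is $\Psi:\mathbb R^M\to\mathbb R$ such that:

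- $\Psi(0)-\inf\Psi\le12M$, the gradient is 152-Lipschitz, and $\|\nabla\Psi\|_\infty\le23$;
- $\operatorname{prog}_0(\nabla\Psi(x))\le\operatorname{prog}_{1/2}(x)+1$ for all $x$;
- $\|\nabla\Psi(x)\|\ge1$ whenever $\operatorname{prog}_1(x)<M$.

Take $M=\lceil N/q\rceil$, $x_0=0$ and $f_i(x)=\frac{L\ell^2}{152}\Psi(x/\ell)$, where $\ell^2=152\Delta/(12ML)$. Assumption 1 holds, and all workers have the same iterate $x_k$.

Let $t_j$ be the first $k$ with $\operatorname{prog}_{1/2}(x_k/\ell)\ge j$, so $t_0=0$. Before step $t_j$, all gradients vanish beyond coordinate $j$. Every gradient coordinate is at most $L\ell$ in absolute value. By (6), for $k<t_j+q$ the coordinates of $x_k$ beyond $j$ are therefore at most $L\ell S_{q-1}\le\ell/2$ in absolute value. Thus $t_{j+1}\ge t_j+q$, and $t_M\ge N$. It follows that
$$
\mathcal M^*\ge(L\ell/152)^2\ge c\min\{L\Delta,\ R/y\}.\tag{17}
$$

*Separation.* Fix a smooth even function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. Define
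$$
\varphi(u,v,w)=-\int_0^v\chi(t/2)\,dt+\chi(u)(1-\chi(v))\sin w .
$$
Then $\varphi(0)=0$, $|\varphi|\le5$, and $\nabla\varphi$ is $C_0$-Lipschitz for a universal $C_0\ge1$. Moreover,
$$
\nabla\varphi(u,v,0)=\big(0,\ -\chi(v/2),\ \chi(u)(1-\chi(v))\big),
$$
so $\|\nabla\varphi(0,v,0)\|\ge1$ for every $v$. Take $x_0=0$ and
$$
b=\frac{\min\{\sqrt{L\Delta},\ \zeta,\ \zeta LS_m\}}{5C_0},\qquad \ell=\frac{C_0b}{L},\qquad f_i(x)=b\ell\,\varphi(x/\ell)-\epsilon_i\zeta u .
$$
Assumptions 1 and 4 hold.

We claim that every worker's $w$-gradient is always zero. Suppose this holds before step $k$. Since $\rho\le1/2$, we have $\lambda_{s,k}\ge1/2$ whenever $k-s\le m$. Hence (6) gives $x_{i,k}=(\epsilon_iu_k,v_k,0)$, with
$$
u_k\ge\frac\zeta2S_{\min\{k,m\}},\qquad 0\le v_k\le bS_k .
$$
If $k\le m$, then $u_k\ge2v_k$. If $k>m$, then $u_k\ge2\ell$. In both cases, either $v_k\le\ell$ or $u_k\ge2\ell$. The $w$-gradient therefore vanishes at step $k$, which proves the claim.

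Consequently $\bar x_k=(0,v_k,0)$ and $\|\nabla f(\bar x_k)\|\ge b$ for all $k$. Thus
$$
\mathcal M^*\ge c\min\big\{L\Delta,\ \zeta^2\min\{1,LS_m\}^2\big\}.\tag{18}
$$

If the minimum in (17) or (18) equals $L\Delta$, part (c) follows. Otherwise, for $q\le m$ it follows from (18) and $R\le\zeta^2$. For $q>m$, inequalities (16)–(18) give $(\mathcal M^*)^5\ge cR^4\zeta^2$ and $(\mathcal M^*)^3\ge c(\omega R\zeta)^2$. ∎
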